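# THE SAMPLE COMPLEXITY OF POLYNOMIAL ESTIMATORS FOR SPARSE REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A fit in the span of the training inputs needs order $n$ samples to learn a sparse target among $n$ features. Feature learning escapes this bound through nonlinearity. We determine how many samples each degree of polynomial nonlinearity saves. The target has $k$ nonzero entries of equal magnitude, $n/k$ is large, and $L=\log(n/k)$. The estimator is a polynomial of degree $D$ in the labels and may depend on the design in any way. For odd $D\le L$, order $kD(n/k)^{1/D}$ samples are necessary for fixed relative mean-square error on every design, and they suffice on a noiseless Gaussian design. For vanishing error, the leading constant is $1/e$ when $k\to\infty$ and $1\ll D\ll L$. On Gaussian designs the gain then stops: the threshold is $(2+o(1))kL$ throughout $L\ll D\ll kL/\log n$, however much computation is spent on the design. The first lower bound requires only a polynomial parametrization of the output. It therefore applies, on every design, to unsmoothed reweighted least squares with half-integer or integer powers and to gradient descent on models quadratic in their parameters. With $kL^{O(1)}$ samples, unsmoothed $\ell_1$-IRLS and such gradient descent need at least order $L/\log L$ steps to reach constant correlation with the target.

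## 1 INTRODUCTION

Kernel methods fix their features before seeing the labels. Recursive feature machines and neural networks adapt theirs (Radhakrishnan et al., 2025). Sparse regression shows how much this can matter. A fit in the span of the inputs needs a sample size proportional to the number of features $n$ (Warmuth & Vishwanathan, 2005), whereas Lasso needs order $k\log n$ for a $k$-sparse target (Wainwright, 2009).

Anonymous (2026) places one feature-learning update between these extremes. For a Gaussian design and equal magnitudes, one step of iteratively reweighted least squares (IRLS) with power $q$ costs $k(n/k)^{1/(q+1)}$ samples, up to a logarithm. The initial fit ranks the support much earlier, and a power of order $\log n$ removes the polynomial factor.

That analysis raises two questions about all estimators. Could a better update, or a better design, reach the $k\log n$ scale with a fixed amount of nonlinearity? Once that scale is reached, does further nonlinearity help?

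We answer both for polynomial nonlinearity, equal magnitudes, and large $n/k$. We count only the degree in the labels. Pseudoinverses, preconditioners, and exhaustive searches over the design are free. The first answer is no: degree $D\le\log(n/k)$ costs at least order $kD(n/k)^{1/D}$ samples on every design. For Gaussian designs, higher degrees lower the cost to $2k\log(n/k)$ and no further, until the degree is within logarithmic factors of $k$.

**Contributions.**

- A lower bound on the number of parameters in any polynomial family that approximates sparse vectors (Theorem 1). It bounds the number of reweighting or gradient steps on every design (Corollary 2).
- Explicit estimators that match this bound on Gaussian designs for odd degrees up to $\log(n/k)$ (Theorem 3).
- A Gaussian mean-square lower bound at $2k\log(n/k)$ that allows unrestricted preprocessing of the design and degrees up to order $k\log(n/k)/\log n$ (Theorem 4).
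- The resulting degree–sample law, with exact leading constants in two asymptotic regimes (Corollary 5).

### 1.1 Relation to Existing Analyses

**Reweighting.** Kaushik et al. (2024) describe reweighted least squares with fresh batches. Cheng et al. (2026) control the trajectory of linear recursive feature machines on reused isotropic sub-Gaussian data. These works and Anonymous (2026) study given updates on random designs. Corollary 2 allows every design and every choice of dual coefficients. For one step on a Gaussian design without rescaling, the bound of Anonymous (2026) is the stronger one.

**Dimension lower bounds.** Lower bounds for kernels rest on the fact that a small subspace cannot approximate many orthogonal targets (Warmuth & Vishwanathan, 2005; Kamath et al., 2020). A degree-$D$ image of $\mathbb R^M$ lies in a subspace of dimension $\binom{M+D}{D}$, an observation used in model reduction by Buchfink et al. (2024). For fixed $D$, it gives $M\gtrsim n^{1/D}$, which misses a factor $k^{1-1/D}$. We recover this factor by counting dimensions after multiplying order $k$ coordinates. Taking powers before bounding a rank also appears in Alon (2009).

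**Low-degree lower bounds.** Schramm & Wein (2022) introduce cumulant bounds for polynomial estimators. Sohn & Wein (2025) obtain sharp thresholds from dual certificates, and our proof of Theorem 4 follows that strategy. In sparse regression, Gamarnik & Zadik (2022) identify a geometric obstruction at order $k\log n$. Bandeira et al. (2022) prove low-degree bounds for detection and give a recovery algorithm above $2k\log(n/k)$. The cited low-degree bounds restrict the degree in all observed variables. Theorem 4 places no restriction on the use of the design. Its proof passes through functions of few columns, in the spirit of coordinate degree (Kunisky, 2024), and uses the connected expansions of statistical mechanics (Ruelle, 1969).

## 2 ESTIMATORS AND STATISTICAL SETTING

Let $\mathcal B$ be the set of vectors in $\{0,\pm1\}^n$ with exactly $k$ nonzero entries. The target $\beta$ is uniform on $\mathcal B$ and has support $S$. The design $X\in\mathbb R^{m\times n}$ has columns $x_i$ and is independent of $\beta$. The labels are $y=X\beta$.

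An estimator $f(X,y)$ has *label degree* at most $D$ if its coordinates are polynomials of total degree at most $D$ in $y$, with coefficients that are arbitrary measurable functions of $X$. When the entries of $X$ are independent $N(0,1)$, define

$$\mathcal R_D(m)=\inf_{f}\ \frac1k\,\mathbb E\|f(X,y)-\beta\|^2,$$

where the infimum is over this class. The zero estimator has risk one. The risk is nonincreasing in $m$ and $D$. Replacing $f$ by its odd part in $y$ cannot increase the risk, so it suffices to consider odd $D$.

**Algorithms with polynomial outputs.** Our first lower bound covers a larger class. An algorithm has an *$(M,D)$ representation* if its output agrees, up to the signs of its coordinates, with a point $F(\lambda)$. Here $F:\mathbb R^M\to\mathbb R^n$ is a polynomial map of degree at most $D$, chosen independently of $\beta$. The parameter $\lambda$ may be selected in any way.

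1. *Label degree.* An estimator of label degree at most $D$ has an $(m,D)$ representation, with $\lambda=y$.

2. *Reweighted least squares.* Let $2q$ be a positive integer. Starting from the minimum-norm fit, the unsmoothed iterates have the form
$$\widehat\beta^{(0)}=X^\top\lambda_0,\qquad \widehat\beta^{(t)}=\operatorname{diag}\big(|\widehat\beta^{(t-1)}|^{2q}\big)X^\top\lambda_t .$$
Ridge penalties, including those chosen from the data, change only the vectors $\lambda_t\in\mathbb R^m$. Up to sign, $\widehat\beta^{(T)}_i=\prod_{t=0}^T\langle x_i,\lambda_t\rangle^{(2q)^{T-t}}$. Thus $M=m(T+1)$ and $D=1+2q+\dots+(2q)^T$. This includes $\ell_1$-IRLS ($q=1/2$) and FOCUSS ($q=1,2$).

3. *Gradient descent.* Let the coefficient vector $b(\theta)$ be a polynomial of degree at most two in any number of parameters, as in a two-layer linear or diagonal network. Take the model and initialization to be independent of $\beta$. For any differentiable loss of the training predictions, a step has the form $\theta\mapsto\theta-b'(\theta)^\top X^\top\lambda_t$, with the step size absorbed into $\lambda_t$. This map is affine in $\theta$, so each step adds at most one to the degree of $\theta$. After $T$ steps, $M=mT$ and $D=2T$.

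The last two representations remain valid with a new batch of $m$ samples at each step.

**Notation.** Put $L=\log(n/k)$ and $(N)_a=N(N-1)\cdots(N-a+1)$. Vector norms are Euclidean. Positive constants $c,C$ may change between occurrences. They depend only on the fixed accuracy and probability parameters of the statement in which they appear.

## 3 SAMPLE COMPLEXITY AT EACH DEGREE

We begin with a deterministic statement about polynomial maps.

**Theorem 1 (Degree against dimension).** *Let $F:\mathbb R^M\to\mathbb R^n$ have degree at most $D$, with $M,D\ge1$. Let $j\in\{1,\dots,k\}$ and $\alpha,p\in(0,1]$. Suppose that, for at least a fraction $p$ of the targets, some nonzero $z\in F(\mathbb R^M)$ satisfies $|z_i|\ge\alpha\|z\|/\sqrt k$ at $j$ or more indices of $S$. Then*

$$\binom{M+jD}{M}\ge\Lambda^j,\qquad \Lambda=\frac{p\alpha^2j}{ek}\cdot\frac nk. \tag{1}$$

*Consequently,*

$$M\ge jD\Big(\frac{\Lambda^{1/D}}{e}-1\Big),\qquad M\log\Big(e+\frac{ejD}{M}\Big)\ge j\log\Lambda. \tag{2}$$

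*Proof.* Define $\Phi(z)=(\prod_{i\in A}z_i)_{|A|=j}$, a vector indexed by the $j$-subsets of $[n]$. Let $P$ be the orthogonal projector onto the span of $\{\Phi(F(\lambda))\}$. Since $\Phi\circ F$ has degree at most $jD$, the rank of $P$ is at most $\binom{M+jD}{M}$.

Take a target and a vector $z$ as in the hypothesis, and let $A\subset S$ consist of $j$ qualifying indices. We have $\|\Phi(z)\|^2\le\|z\|^{2j}/j!$. Hence

$$P_{AA}\ge\frac{\Phi(z)_A^2}{\|\Phi(z)\|^2}\ge j!\Big(\frac{\alpha^2}{k}\Big)^j\ge\Big(\frac{\alpha^2j}{ek}\Big)^j.$$

A fixed $A$ lies in the support of at most a fraction $(k/n)^j$ of the targets. At least $p(n/k)^j$ distinct sets therefore satisfy this bound. Summing the diagonal of $P$ and using $p\ge p^j$ gives (1). Applying $\binom{a+b}{a}\le(e+eb/a)^a$ in both orders gives (2). □

Constant correlation implies the hypothesis. Suppose that $\|z\|=1$ and $\langle z,\beta\rangle\ge\alpha_0\sqrt k$. Active entries smaller than $\alpha_0/(2\sqrt k)$ contribute at most $\alpha_0\sqrt k/2$ to this inner product. Cauchy–Schwarz on the other active entries shows that we may take

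$$j=\lceil\alpha_0^2k/4\rceil,\qquad\alpha=\alpha_0/2. \tag{3}$$

**Corollary 2 (Steps and samples on every design).** *Fix $\alpha_0,p\in(0,1]$. Suppose that an algorithm in item 2 or 3 of Section 2 runs for $T\ge1$ steps, and that its output has cosine at least $\alpha_0$ with $\beta$ with probability at least $p$. Then*

$$m+k\ge c\,k(n/k)^{1/D},$$

*where $D=\sum_{t=0}^T(2q)^t$ for reweighting and $D=2T$ for gradient descent.*

*Proof.* Some realization of $F$ satisfies the hypothesis of Theorem 1 with the values (3). In both cases $M\le mD$, so (2) gives $m+j\ge j\Lambda^{1/D}/e$. □

For large $L$, a sample size $m\le kL^{O(1)}$ thus forces $D\gtrsim L/\log L$. This means order $L/\log L$ steps for $\ell_1$-IRLS and for gradient descent on quadratic models, and order $\log L$ steps for FOCUSS.

For the upper bound, fix a coordinate $i$. The products $X_{ti}y_t$ are independent given $\beta$ and have mean $\beta_i$. For a scalar polynomial $\varphi(x)=\sum_l\varphi_lx^l$ of degree at most $m$, put

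$$f_i(X,y)=\sum_l\varphi_l\binom ml^{-1}\sum_{I\subset[m],\,|I|=l}\ \prod_{t\in I}X_{ti}y_t. \tag{4}$$

This is an unbiased estimate of $\varphi(\beta_i)$, a device familiar from functional estimation (Hoeffding, 1948; Cai & Low, 2011).

**Theorem 3 (Gaussian upper bounds).** *The following bounds are attained by estimators of the form (4).*

*(a) Let $D\le L$ be odd and $0<\theta\le1/4$. Put $s=(m-D)/(k+1)$ and $s_\theta=(e^2/\theta)^{4\theta}(D!\,n/k)^{1/D}$. If $s\ge\max\{s_\theta,8eL/\theta\}$, then*

$$\mathcal R_D(m)\le\Big(\frac{s_\theta}{s}\Big)^{D/2}+\frac{8eL}{\theta s}.$$

*(b) Fix $\varepsilon\in(0,1)$. If $k\ge C$, $n/k\ge C$, $D\ge CL$, and $m\ge(2+\varepsilon)kL$, then $\mathcal R_D(m)\le(k/n)^c$.*

**Proof mechanism.** In (a), the polynomial has a zero of high order at the origin, which suppresses the inactive coordinates. The remaining degree makes it flat at $\pm1$, which controls the variance on the support. In (b), it is a truncated smooth threshold. Appendix A gives both constructions.

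**Theorem 4 (Gaussian lower bound with unrestricted preprocessing).** *Fix $\varepsilon\in(0,1)$. There are $c,C>0$ such that, if*

$$n/k\ge C,\qquad m\le(2-\varepsilon)kL,\qquad 1\le D\le \frac{c\,kL}{\log n},$$

*then $\mathcal R_D(m)\ge1-(k/n)^c$.*

**Why further degree does not help.** Appendix B constructs a random vector $u$ with $\mathbb E\|u\|^2\ll k$. It has exactly the same correlation as $\beta$ with every bounded function of $y$ and fewer than $ck$ columns. Apart from a small correction, $u$ is supported on the inactive coordinates. As in Anonymous (2026), their number allows them to stand in for the target at low cost. Appendix C then removes the restriction on columns. The effect of higher-order interactions among columns is at most $e^{-ckL}$, whereas a polynomial in $y$ can amplify it by at most $n^{O(D)}$.

### 3.1 The Gain from Degree Stops at the Screening Scale

Call $m_*$ a *threshold* along a sequence of problems if the following holds for each fixed $\varepsilon>0$. The risk tends to zero when $m\ge(1+\varepsilon)m_*$, and it stays bounded away from zero when $m\le(1-\varepsilon)m_*$.

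**Corollary 5 (The degree–sample law).** *Let $D$ be odd.*

*(i) Fix $\varepsilon\in(0,1)$. Suppose $n/k\ge C$ and $D\le\max\{L,ckL/\log n\}$. Up to factors depending only on $\varepsilon$, the least $m$ with $\mathcal R_D(m)\le\varepsilon$ is*

$$k\,d\,(n/k)^{1/d},\qquad d=\min\{D,L\}.$$

*(ii) If $k\to\infty$, $D\to\infty$, and $D/L\to0$, then $e^{-1}kD(n/k)^{1/D}$ is a threshold.*

*(iii) If $L\to\infty$, $D/L\to\infty$, and $D=o(kL/\log n)$, then $2kL$ is a threshold. Below it, the risk tends to one.*

*The lower bounds in (ii), and in (i) for $D\le L$, hold for every design.*

*Proof.* (i) Apply Theorem 3(a) with $\theta=1/4$ and the largest odd degree not exceeding $d$. Since $xe^{L/x}\ge eL$ for $x>0$, this gives the upper bound.

Conversely, risk at most $\varepsilon$ gives a constant cosine with constant probability, by Markov's inequality. Fix a design on which this holds and use (3). Then $\Lambda\ge cn/k$, so $\log\Lambda\ge L/2$. For $D\le L/4$, the first inequality in (2) proves the claim. For $L/4<D\le L$, the second gives $x\log(e+e/x)\ge1/2$ with $x=m/(jL)$, hence $m\ge ckL$. For $D>L$, apply Theorem 4.

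(ii) We have $(D!)^{1/D}\sim D/e$ and $De^{L/D}/L\to\infty$. Also $(e^2/\theta)^{4\theta}\to1$ as $\theta\to0$. Theorem 3(a), with a small fixed $\theta$, gives the upper bound.

Suppose the risk tends to zero along a subsequence. With probability at least $1/2$, the estimate then has norm at most $2\sqrt k$, and $(1-o(1))k$ of its active entries have magnitude at least $1/2$. Apply (2) with $p=1/2$, $\alpha=1/4$, and $j=(1-o(1))k$. It gives $m\ge(1-o(1))e^{-1}kD(n/k)^{1/D}$.

(iii) The assumptions imply $k\to\infty$. Combine Theorems 3(b) and 4. □

Table 1: Sample scales for noiseless Gaussian designs and equal magnitudes, under the conditions of Corollary 5. The last row follows from Proposition 6.

| Odd label degree | Sample scale | Lower bound holds for |
|---|---|---|
| $1\le D\le L$ | order $kD(n/k)^{1/D}$ | every design |
| $1\ll D\ll L$ | $(e^{-1}+o(1))\,kD(n/k)^{1/D}$ | every design |
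| $L\ll D\ll kL/\log n$ | $(2+o(1))\,kL$ | Gaussian designs |
| $D\gg k\log n$ | $o(kL)$ as $L\to\infty$ | not claimed |

## 4 HIGHER DEGREES, NOISE, AND NONLINEAR PREDICTORS

The degree range of Theorem 4 is optimal up to logarithmic factors.

**Proposition 6 (Recovery below the screening scale).** *Fix $\varepsilon\in(0,1)$. If $n/k\ge C$, $m\ge\varepsilon kL$, and $D\ge Ck\log n$, then $\mathcal R_D(m)\le3k/n$.*

No bound on the expressive power of polynomial maps could prove Theorem 4. Once $D\gg L$, such maps can approximate the targets with $o(kL)$ parameters.

**Proposition 7 (Representation above logarithmic degree).** *Fix $\varepsilon\in(0,1)$, and let $n/k\ge C$ and $L\le D\le n/k$. The least $M$ for which a map $F:\mathbb R^M\to\mathbb R^n$ of degree at most $D$ satisfies $\mathbb E\inf_\lambda\|F(\lambda)-\beta\|^2\le\varepsilon k$ is of order $kL/\log(eD/L)$.*

Appendix A proves both propositions. Below degree $L$, the sample cost has the order of the cost of representing the target. In regime (iii) of Corollary 5, representation is cheaper than decoding from Gaussian labels.

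**Noise.** Add independent $N(0,\nu^2)$ noise to the labels. Averaging an estimator over this noise does not increase its label degree or its risk, so the lower bounds persist. In Appendix A, the variance bound $k+1$ becomes $k+1+\nu^2$. Thus Corollary 5(i) holds for $\nu^2\le k$, and parts (ii) and (iii) hold for $\nu^2=o(k)$.

**Nonlinear predictors.** Let the target be $\sum_i\beta_i\phi_i$, where the functions $\phi_i$ are orthonormal under the test distribution. Suppose the predictor is a polynomial in $\lambda$ whose coefficients are square-integrable functions chosen independently of $\beta$. Projection onto the span of the $\phi_i$ increases neither the degree nor the error. Theorem 1 therefore covers, for example, sparse sums of parities.

## 5 DISCUSSION AND LIMITATIONS

A polynomial sample cost at a fixed power is shared by every estimator of fixed label degree, on every design. Logarithmic degree removes this cost. On Gaussian designs, no degree up to order $kL/\log n$ improves on the constant $2$, even with unlimited computation on the design.

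The targets have equal magnitudes. We do not determine the leading constant for bounded $D$ or for $D$ proportional to $L$. Corollary 2 does not cover weight floors or general real powers.

Theorem 4 concerns the mean-square error of polynomials in the labels. It does not cover thresholded polynomials or exact reweighted solves, and it is not a hardness theorem for all efficient algorithms. Lattice reduction can recover noiseless discrete targets from far fewer samples (Zadik & Gamarnik, 2018). Whether the constant $2$ also limits the ranking of coordinates by polynomial scores is left open.

## A UPPER BOUNDS AND CONSTRUCTIONS

For an entire function $g$ that is real on $\mathbb R$, put

$$\|g\|_{s,b}^2=\sum_{l\ge0}\frac{g^{(l)}(b)^2}{l!\,s^l}.$$

**Lemma 8 (Error of the unbiased estimator).** *If $\deg\varphi\le D<m$ and $0<s\le(m-D)/(k+1)$, then (4) satisfies $\mathbb E[(f_i-\beta_i)^2\mid\beta]\le\|\varphi-\beta_i\|_{s,\beta_i}^2$.*

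*Proof.* Fix $\beta$. The variables $w_t=X_{ti}y_t-\beta_i$ are independent and centered, with variance $k+\beta_i^2\le k+1$. Let $U_l$ be the average of $\prod_{t\in I}w_t$ over all $l$-subsets $I$. Expanding (4) gives $f_i=\sum_l\varphi^{(l)}(\beta_i)U_l/l!$. The $U_l$ are orthogonal, $U_0=1$, and $\mathbb EU_l^2\le(k+1)^l/\binom ml\le l!/s^l$. □

For odd $\varphi$, the risk is therefore at most

$$e^L\|\varphi\|_{s,0}^2+\|\varphi-1\|_{s,1}^2. \tag{5}$$

*Proof of Theorem 3(a).* Put $r=\lfloor\theta D^2/L\rfloor\le\theta D$ and $d=D-2r\ge D/2$. Define $\varphi(0)=0$ and

$$\varphi'(x)=A\,x^{d-1}(1-x^2)^r,\qquad A=\frac{d(d+2)\cdots(d+2r)}{2^r\,r!}.$$

This polynomial is odd and has degree $D$. The beta integral gives $\varphi(1)=1$.

Its terms have degree at least $d$. The absolute values of its coefficients sum to at most $2^rA/d\le D^r/r!\le(e/\theta)^{\theta D}$. Since $s\ge D$, the ratio $l!/s^l$ is nonincreasing for $l\le D$. Hence

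$$e^L\|\varphi\|_{s,0}^2\le e^L(e/\theta)^{2\theta D}\frac{d!}{s^d}\le\Big(\frac{s_\theta}{s}\Big)^d\le\Big(\frac{s_\theta}{s}\Big)^{D/2}.$$

The middle step uses $D\le2d$, $(d!)^{1/d}\le(D!)^{1/D}$, and $L/d=L/D+2rL/(dD)\le L/D+4\theta$.

Next, $\varphi'(1+w)=A(1+w)^{d-1}(-w)^r(2+w)^r$. Its coefficients are bounded in absolute value by those of $D^{r+1}w^re^{Dw}/r!$. Thus $\varphi^{(l)}(1)=0$ for $1\le l\le r$, and $|\varphi^{(l)}(1)|\le\binom{l-1}{r}D^l\le(2D)^l$ for $l>r$. Every integer $l>r$ exceeds $\theta D^2/L$, so

$$\|\varphi-1\|_{s,1}^2\le\sum_{l>r}\Big(\frac{4eD^2}{sl}\Big)^l\le\sum_{l\ge1}\Big(\frac{4eL}{\theta s}\Big)^l\le\frac{8eL}{\theta s}.$$

Substitute both estimates in (5). □

*Proof of Theorem 3(b).* Put $s_0=(2+\varepsilon/2)L$ and $s_1=(2+\varepsilon/4)L$. Choose $\tau\in(0,1)$ with $\tau^2s_1=(2+\varepsilon/8)L$. For $Z\sim N(0,1)$, let

$$\psi(x)=\operatorname{sign}(x)\mathbf 1\{|x|>\tau\},\qquad g(x)=\mathbb E\psi(x+Z/\sqrt{s_1}).$$

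The function $g$ is odd and entire. Parseval's identity for Hermite polynomials gives $\|g-b\|_{s_1,b}^2=\mathbb E(\psi(b+Z/\sqrt{s_1})-b)^2$. Since $s_0\ge s_1$, Gaussian tails yield

$$\|g\|_{s_0,0}^2\le2e^{-(1+\varepsilon/16)L},\qquad\|g-1\|_{s_0,1}^2\le4e^{-(1-\tau)^2L}.$$

The same identity shows that the Taylor coefficients at zero satisfy $g_l^2\le s_1^l/l!$. For $b\in\{0,1\}$,

$$\|x^l\|_{s_0,b}^2\le\frac{l!}{s_0^l}\sum_h\binom lh\frac{s_0^h}{h!}\le\frac{l!}{s_0^l}e^{2\sqrt{ls_0}}.$$

Let $\varphi$ be the Taylor polynomial of $g$ through degree $D_0=\lceil C_0L\rceil$. For $C_0$ large in terms of $\varepsilon$,

$$\|g-\varphi\|_{s_0,b}\le\sum_{l>D_0}(s_1/s_0)^{l/2}e^{\sqrt{ls_0}}\le e^{-L}.$$

For large $k$, we have $(m-D_0)/(k+1)\ge s_0$. Apply (5) with $s=s_0$. □

*Proof of Proposition 6.* We may take $m=\lceil\varepsilon kL\rceil$. There are at most $|\mathcal B|^2\le e^{3kL}$ differences $w$ of two targets. Use the bounds $\mathbb P\{\chi_m^2\le xm\}\le(ex)^{m/2}$ and $\mathbb P\{\chi_m^2\ge x\}\le2^{m/2}e^{-x/4}$. They give constants $a,A>0$, depending on $\varepsilon$, such that

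$$akL\|w\|^2\le\|Xw\|^2\le AkL\|w\|^2$$

for all these differences, with probability at least $1-2e^{-kL}$. Set $f=0$ off this event. On it, set

$$f(X,y)=\sum_{\beta'\in\mathcal B}\beta'\Big(1-\frac{\|y-X\beta'\|^2}{4Ak^2L}\Big)^r,\qquad r=\lceil(12A/a)k\log n\rceil.$$

The weight of $\beta$ is one. The weight of any other $\beta'$ lies between $0$ and $n^{-3\|\beta-\beta'\|^2}$. At most $(2n+1)^l$ integer vectors have squared norm $l$. Summing over $l\ge1$ gives $\|f-\beta\|\le\sqrt k/n$. The risk is at most $n^{-2}+2e^{-kL}\le3k/n$. □

*Proof of Proposition 7.* As in Corollary 5(i), inequality (2) gives $x\log(e+eD/x)\ge L/2$, where $x=M/j$ and $j\ge ck$. The left side increases in $x$. At $x=c_0L/\log(eD/L)$ with $c_0\le1$, it is at most $c_0L(2+\log(2e/c_0))$. A small $c_0$ proves the lower bound.

For the upper bound, split the coordinates into $\lceil k/\varepsilon\rceil$ groups whose sizes differ by at most one. Take $r=7D$ if $D\le e^3L$, and $r=\lceil2L/\log(D/L)\rceil$ otherwise. In both cases $r\le CL/\log(eD/L)$ and $\binom{r+D}{D}\ge e^{2L}\ge2n/k+3$.

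Polynomials of degree at most $D$ in $r$ variables can take arbitrary values on a suitable set of $\binom{r+D}{D}$ points. Each group therefore has an $r$-parameter map whose image contains zero and all of its signed basis vectors. Let $F$ be the sum of these maps, each with its own parameters. Its image reproduces every active coordinate that is alone in its group, with zeros elsewhere. An active coordinate shares its group with another with probability at most $\varepsilon$. □

## B A CERTIFICATE ON THE INACTIVE COORDINATES

Throughout Appendices B and C, fix $\varepsilon\in(0,1)$ and assume $m\le(2-\varepsilon)kL$. Take $k$ and $L$ sufficiently large in terms of $\varepsilon$. This is allowed in Theorem 4, where $D\ge1$ forces $k\ge1/c$. Put

$$\delta=\varepsilon/400,\qquad\Delta=2\lfloor\delta k/4\rfloor,\qquad\eta=e^{-\varepsilon L/8}.$$

Then $\delta k/4\le\Delta\le\delta k/2$ and $4k/n\le\eta\le1/4$.

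**Proposition 9 (Matching the statistics of few columns).** *There are a $\sigma$-field $\mathcal G$, with respect to which $y$ is measurable, and a random vector $u=\sum_{a=0}^\Delta u^{(a)}$ with the following properties.*

1. *For every $i$, every $B$ with $|B|<\Delta$, and every bounded $h$, we have $\mathbb E[(\beta_i-u_i)h(X_B)\mid\mathcal G]=0$.*
2. *We have $\|\beta-u^{(0)}\|^2\le k$ and $\mathbb E\|u^{(0)}\|^2\le Cke^{-cL}$. For $a\ge1$, $\mathbb E[\|u^{(a)}\|^2\mid\mathcal G]\le k\eta^a$.*
3. *Fix $\beta$ and the auxiliary randomness, which are jointly independent of $X$. Each coordinate of $u^{(a)}$ is then a sum of functions that depend on $X_S$ and at most $a$ other columns.*

*Proof.* **Step 1: Conditioning.** Generate $\beta$ from a uniform injection $J:[k]\to[n]$ and independent signs $\sigma_l$, with $\beta_{J(l)}=\sigma_l$. Call the elements of $[k]$ *tags*. The vectors $\xi_l=\sigma_lx_{J(l)}$ are independent standard Gaussians with sum $y$.

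Put $\hat y=y/\|y\|$, $t=\|y\|/k$, and $\Gamma=I-(1-\sqrt\delta)\hat y\hat y^\top$. With fresh independent $g_l\sim N(0,1)$, define

$$b_l=(1-\delta)\langle\xi_l,\hat y\rangle+\sqrt{\delta(1-\delta)}\,g_l,\qquad z_l=\Gamma^{-1}(\xi_l-b_l\hat y).$$

Thus $\langle z_l,\hat y\rangle=\sqrt\delta\langle\xi_l,\hat y\rangle-\sqrt{1-\delta}\,g_l$, and $z_l$ agrees with $\xi_l$ in the orthogonal directions.

If $\hat y$ were a fixed unit vector, the $z_l$ would be independent standard Gaussians, independent of the $b_l$. Conditioning on $y$ fixes $\hat y$. Given the $b_l$, it constrains only $\sum_lz_l$. Conditionally on $y$ and all $b_l$, the $z_l$ are therefore standard Gaussians conditioned on their sum.

Set $\tau=\delta\sqrt L$ and $H=\{l:|b_l|>\sqrt{1-\delta}\,(t+\tau)\}$. Let $\mathcal G$ be generated by $y$, all pairs $(b_l,\sigma_l)$, and the pairs $(J(l),z_l)$ for $l\in H$. There remain $K=k-|H|$ hidden tags and $N=n-|H|$ unrevealed positions. When $K>0$, the vector $v=K^{-1}\sum_{l\notin H}z_l$ is $\mathcal G$-measurable. Given $\mathcal G$, the remaining data are generated from three independent ingredients:

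- The hidden tags occupy uniformly random distinct unrevealed positions.
- The hidden $z_l$ are jointly Gaussian, each with mean $v$, and have covariance $(I_K-\mathbf 1\mathbf 1^\top/K)\otimes I_m$.
- The $n-k$ inactive columns are independent with law $\gamma=N(0,I_m)$.

Define the $\mathcal G$-measurable event

$$\mathcal E=\{t^2\le(2-\varepsilon/2)L,\quad K\ge k/2,\quad\|v\|^2\le16\delta L\}.$$

We claim that

$$\mathbb P(\mathcal E^c)+\mathbb E|H|/k\le Ce^{-cL}. \tag{6}$$

Since $kt^2\sim\chi_m^2$, the first condition fails with probability at most $e^{-ckL}$. Given $y$, each $b_l$ is Gaussian with mean $(1-\delta)t$ and variance at most $1-\delta$. Hence $\mathbb P\{l\in H\mid y\}\le p_0:=2e^{-\tau^2/2}$. This bounds $\mathbb E|H|$ and $\mathbb P\{K<k/2\}$.

Given $y$, the components of the $z_l$ orthogonal to $\hat y$ are independent of $H$. The component of $z_l$ along $\hat y$ has second moment at most $\delta t^2+1$. For $t^2\le2L$, Cauchy–Schwarz gives

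$$\mathbb E\Big[\Big\|\sum_{l\in H}z_l\Big\|\ \Big|\ y\Big]\le\sqrt{mkp_0}+k\sqrt{p_0(\delta t^2+1)}\le Ck\sqrt{p_0L}.$$

Outside probability $Ce^{-cL}$, we thus have $\|\sum_{l\in H}z_l\|\le k$ and $|\sum_lg_l|\le k\tau$. Also $\sum_lz_l=(\sqrt\delta\,kt-\sqrt{1-\delta}\sum_lg_l)\hat y$. With $K\ge k/2$, these bounds give $\|v\|\le2(\sqrt{2\delta L}+\tau+1)\le4\sqrt{\delta L}$. This proves (6).

**Step 2: Connected kernels.** Condition on $\mathcal G$ and assume $\mathcal E$. For a hidden tag $l$, let $V_l$ map the $\gamma$-density of a signed measure to the $\gamma$-density of its image under $z\mapsto\sigma_l(b_l\hat y+\Gamma z)$. A change of variables bounds its norm on $L^2(\gamma)$:

$$\|V_l\|^2\le\sup V_l1=\delta^{-1/2}\exp\Big(\frac{b_l^2}{2(1-\delta)}\Big)\le\delta^{-1/2}e^{(1-\varepsilon/4+2\delta)L}. \tag{7}$$

Let $B$ be a set of at most $\Delta$ unrevealed positions. Let $\Psi_B$ be the $\gamma^B$-density of the $z$-vectors of $|B|$ distinct hidden tags. It does not depend on which tags are chosen. For a map $\ell$ from $B$ to the hidden tags, write $V_\ell=\bigotimes_{j\in B}V_{\ell(j)}$. Put $\rho_\varnothing=1$ and, for $i\in B$,

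$$\rho_B=\sum_{\ell\text{ injective}}V_\ell\Psi_B,\qquad\rho_B^i=\sum_{\ell\text{ injective}}\sigma_{\ell(i)}V_\ell\Psi_B.$$

We construct kernels $\kappa_A^i\in L^2(\gamma^A)$ such that, with $a=|A|$,

$$\rho_B^i=\sum_{A:\ i\in A\subset B}\kappa_A^i\otimes\rho_{B\setminus A}, \tag{8}$$

$$\|\kappa_A^i\|^2\le K^2\Big(\frac{4aK}{\delta}\Big)^{a-1}\Big(\delta^{-1/2}e^{(1-\varepsilon/4+38\delta)L}\Big)^a. \tag{9}$$

Identify $h\in L^2(\gamma^B)$ with its Hermite generating series

$$\int h(z)e^{\langle\Theta,z\rangle-\|\Theta\|^2/2}\,d\gamma^B(z)=\sum_\nu c_\nu\Theta^\nu,\qquad\|h\|^2=\sum_\nu\nu!\,c_\nu^2.$$

Tensor products correspond to products of series. With $\Theta_B=\sum_{j\in B}\Theta_j$, the series of $\Psi_B$ is $\exp(\langle v,\Theta_B\rangle-\|\Theta_B\|^2/(2K))$. It equals $\sum_Gw_G$, where $G$ runs over loopless multigraphs on $B$ and

$$w_G=\prod_{j\in B}e^{\langle v,\Theta_j\rangle-\|\Theta_j\|^2/(2K)}\prod_{j<j'}\frac{(-\langle\Theta_j,\Theta_{j'}\rangle/K)^{G_{jj'}}}{G_{jj'}!}.$$

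Expanding the determinant of the matrix $(\mathbf 1\{\ell(j)=\ell(j')\})_{j,j'\in B}$ gives

$$\mathbf 1\{\ell\text{ injective}\}=\sum_\pi\operatorname{sgn}(\pi)\mathbf 1\{\ell\circ\pi=\ell\},$$

where $\pi$ runs over the permutations of $B$. Call $(\pi,G)$ *connected* if the edges of $G$ and the pairs $\{j,\pi(j)\}$ together connect the underlying set. Define

$$\kappa_A^i=\sum_{(\pi,G)\text{ connected on }A}\operatorname{sgn}(\pi)\sum_{\ell\circ\pi=\ell}\sigma_{\ell(i)}V_\ell w_G.$$

The same sum over all pairs on $B$ equals $\rho_B^i$. Its terms factor over connected components, and separating the component of $i$ gives (8). The coefficient bound below, with $\zeta=1$, gives unconditional $L^2$ convergence and justifies this rearrangement.

To prove (9), fix a permutation of $A$ with $r$ cycles. It admits $K^r$ maps $\ell$. Any $G$ that connects its cycles has at least $r-1$ edges. For $\zeta\ge1$, the coefficients of these $w_G$, summed in absolute value, are therefore bounded by those of

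$$\zeta^{1-r}\exp\big(\langle v^+,\Theta_A\rangle+\zeta\|\Theta_A\|^2/(2K)\big),$$

where $v^+$ is the entrywise absolute value of $v$. Choose $\zeta=\sqrt{\delta K/a}$. This is at least one because $a\le\Delta\le\delta K$. Put $\omega=\zeta a/K=\sqrt{\delta a/K}\le\delta$.

The exponential is the series of a Gaussian density. Under that law, $a^{-1/2}\sum_jz_j$ is $N(\sqrt a\,v^+,(1+\omega)I_m)$ and the orthogonal directions are standard. Its squared norm is

$$(1-\omega^2)^{-m/2}\exp\Big(\frac{a\|v\|^2}{1-\omega}\Big)\le\exp\big(m\omega^2+2a\|v\|^2\big)\le e^{36\delta La}.$$

The generating function for permutations by number of cycles gives

$$\sum_\pi K^{r(\pi)}\zeta^{1-r(\pi)}=K\prod_{h=1}^{a-1}\Big(\frac K\zeta+h\Big)\le K\big(2\sqrt{aK/\delta}\big)^{a-1}.$$

The triangle inequality and (7) now prove (9).

**Step 3: The vector $u$.** Off $\mathcal E$, set $u^{(0)}=\beta$ and $u^{(a)}=0$ for $a\ge1$. Use the same definition at revealed coordinates on $\mathcal E$. At an unrevealed coordinate $i$ on $\mathcal E$, set $u_i^{(0)}=0$ and

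$$u_i^{(a)}=\frac1{(n-k)_a}\sum_{A\ni i,\ |A|=a}\mathbf 1\{\beta_A=0\}\,\widetilde\kappa_A^i(X_A).$$

Here $\widetilde\kappa_A^i$ is $\kappa_A^i$ centered under $\gamma$ in each column other than $i$. Centering does not increase the norm. Once $(J,\sigma,g)$ is fixed, all revealed quantities are functions of $X_S$. This proves property 3. The claims about $u^{(0)}$ follow from (6).

Given $\mathcal G$, different summands of $u_i^{(a)}$ are orthogonal. To see this, integrate an inactive column that occurs in only one of them. Since $\mathbb P\{\beta_A=0\mid\mathcal G\}=(n-k)_a/(N)_a$ and $N\binom{N-1}{a-1}=(N)_a/(a-1)!$,

$$\mathbb E[\|u^{(a)}\|^2\mid\mathcal G]\le\frac{\max\|\kappa_A^i\|^2}{(a-1)!\,(n-k)_a}\le k\Big(8e\,\delta^{-3/2}e^{-(\varepsilon/4-38\delta)L}\Big)^a\le k\eta^a.$$

We used (9), $a^{a-1}/(a-1)!\le e^a$, $(n-k)_a\ge(n/2)^a$, and $\varepsilon/4-38\delta>\varepsilon/8$. This proves property 2.

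For property 1, only unrevealed $i$ on $\mathcal E$ need attention. Revealed columns are constants given $\mathcal G$. By linearity, we may assume that $B$ is an unrevealed set containing $i$, that $|B|\le\Delta$, and that $h$ is centered in each column of $B\setminus\{i\}$. Only configurations in which all of $B$ is active contribute to the mean of $\beta_ih$. Hence

$$\mathbb E[\beta_ih\mid\mathcal G]=\frac{\langle h,\rho_B^i\rangle}{(N)_{|B|}}.$$

Now take the summand of $u_i$ indexed by $A$. If $A\not\subset B$, it is orthogonal to $h$ by centering. If $A\subset B$, it contributes only when $A$ is inactive and all of $B\setminus A$ is active. The probability that $A$ is inactive and that $B\setminus A$ carries specified distinct tags is $(n-k)_a/(N)_{|B|}$. The contribution is therefore

$$\frac{\langle h,\kappa_A^i\otimes\rho_{B\setminus A}\rangle}{(N)_{|B|}},$$

where the centering of $\kappa_A^i$ can be dropped because $h$ is centered. Summing over $A$ and applying (8) proves property 1. □

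## C PROOF OF THE GAUSSIAN LOWER BOUND

Two estimates remove the restriction on the number of columns. The first shows that $u$ nearly matches the label moments of $\beta$, even when the whole design is fixed.

**Lemma 10 (Moment matching given the design).** *Let $\mu(y)$ be a monomial of degree at most $D\le k$. Then*

$$\mathbb E\big\|\mathbb E[(\beta-u)\mu(y)\mid X]\big\|^2\le9k\,\eta^{\Delta/2}n^{2D}.$$

*Proof.* We use the decomposition of Hoeffding (1948) and Efron & Stein (1981). Every square-integrable function $W$ of the independent columns is an orthogonal sum $\sum_BW_B$. The component $W_B$ depends only on $X_B$ and is centered in each of those columns. A function of $X_A$ has components only for $B\subset A$. Let $\Pi$ project onto the components with $|B|\ge\Delta$.

Because $\mu(y)$ is $\mathcal G$-measurable, property 1 shows that $\Pi$ fixes each coordinate of $\mathbb E[(\beta-u)\mu\mid X]$. Write $\beta-u=w-w'$, where $w'=\sum_{a>\Delta/2}u^{(a)}$. Property 2 and the triangle inequality give

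$$\mathbb E[\|w\|^2\mid\mathcal G]\le4k,\qquad\mathbb E[\|w'\|^2\mid\mathcal G]\le k\eta^{\Delta/2}.$$

The contribution of $w'$ therefore has squared $L^2$ norm at most $k\eta^{\Delta/2}\mathbb E\mu^2$.

For $w$, let $W^S(X)=\mathbb E[w_i\mu\mid X,S]$. By property 3, $W_B^S=0$ unless $|B\setminus S|\le\Delta/2$. If $|B|\ge\Delta$, this requires at least half of a fixed $\Delta$-subset of $B$ to lie in $S$. That event has probability at most $2^\Delta(k/n)^{\Delta/2}\le\eta^{\Delta/2}$. Cauchy–Schwarz in $S$ gives

$$\|\mathbb E_SW_B^S\|_{L^2}^2\le\eta^{\Delta/2}\,\mathbb E_S\|W_B^S\|_{L^2}^2.$$

Since $S$ is independent of $X$, we have $\mathbb E[w_i\mu\mid X]=\mathbb E_SW^S$. Summing over $B$ and $i$ yields

$$\mathbb E\big\|\Pi\,\mathbb E[w\mu\mid X]\big\|^2\le4k\eta^{\Delta/2}\,\mathbb E\mu^2.$$

Finally, $y\sim N(0,kI_m)$ gives $\mathbb E\mu^2\le(2Dk)^D\le n^{2D}$. Add the two norms. □

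The second estimate shows that a polynomial of moderate size on the possible label vectors cannot have very large coefficients. Let $\Omega$ be the event that $\|X\|_{\rm op}\le3\sqrt n$ and that, after any $k$ columns are deleted, the $m$th singular value is at least one.

For an $m\times N$ standard Gaussian matrix with $m\le N$, each of the bounds $\sigma_{\min}\ge\sqrt N-\sqrt m-x$ and $\sigma_{\max}\le\sqrt N+\sqrt m+x$ fails with probability at most $e^{-x^2/2}$ (Vershynin, 2012). For large $L$, both $m$ and $\log\binom nk$ are at most $n/16$. Taking $x=\sqrt n/2$ and a union bound gives $\mathbb P(\Omega^c)\le2e^{-n/16}$.

**Lemma 11 (Coefficient bound).** *Let $X\in\Omega$, and let $Q$ be a polynomial on $\mathbb R^m$ of degree at most $D$, where $1\le D\le k$. Every coefficient of $Q$ has magnitude at most $n^{3D}\|Q\|_X$, where $\|Q\|_X^2=\mathbb E_\beta Q(X\beta)^2$.*

*Proof.* Write $Q(y)=\sum_{d\le D}Q_d(y,\dots,y)/d!$ with symmetric multilinear forms $Q_d$. Let $N_d$ be the largest value of $|Q_d|$ on $d$ columns with distinct indices.

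On $\Omega$, each column and each standard basis vector is a combination of columns outside any prescribed set of at most $k$ indices. The coefficients can be chosen with $\ell_1$ norm at most $3n$. Replacing arguments one at a time gives two bounds. If $h$ column arguments include $d$ distinct indices, then $|Q_h|\le(3n)^{h-d}N_h$ on them. On standard basis vectors, $|Q_d|\le(3n)^dN_d$. In particular, every coefficient of $Q$ has magnitude at most

$$Z=\max_{d\le D}(6kn)^dN_d.$$

Fix a set $A$ of size $d\le D$. Since $\mathbb P\{A\subset S\}\ge n^{-D}$,

$$\Big|\mathbb E_\beta\Big[Q(X\beta)\prod_{j\in A}\beta_j\ \Big|\ A\subset S\Big]\Big|\le n^{D/2}\|Q\|_X.$$

Expand each form in the columns and average over the signs. A sequence of indices contributes only if it contains every element of $A$. Degrees below $d$ contribute zero, and degree $d$ contributes $Q_d((x_j)_{j\in A})$. In degree $h>d$, at most $(h)_dk^{h-d}$ sequences in $S^h$ contain $A$. Maximizing over $A$ gives

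$$N_d\le n^{D/2}\|Q\|_X+\sum_{h>d}\frac{(3kn)^{h-d}}{(h-d)!}N_h.$$

Multiply by $(6kn)^d$ and maximize over $d$ to obtain

$$Z\le(6kn)^Dn^{D/2}\|Q\|_X+(\sqrt e-1)Z.$$

Since $6k\le n$ and $(2-\sqrt e)^{-1}\le3\le\sqrt n$, the claim follows. □

*Proof of Theorem 4.* Let $f$ have label degree at most $D$ and finite risk. Write

$$\bar f=f\mathbf 1_\Omega=\sum_\mu c_\mu(X)\mu(y),\qquad A^2=\mathbb E\|\bar f\|^2.$$

The sum has at most $(m+1)^D\le n^D$ monomials. Lemma 11, applied to each coordinate for each fixed $X$, gives $\mathbb E\|c_\mu\|^2\le n^{6D}A^2$. Conditioning on $X$ and applying Lemma 10 yields

$$|\mathbb E\langle\bar f,\beta-u\rangle|\le3n^{5D}\eta^{\Delta/4}\sqrt k\,A.$$

Here $\eta^{\Delta/4}\le e^{-\varepsilon\delta kL/128}$ and $n^{5D}\le e^{5ckL}$. For a sufficiently small $c$ in the degree condition, the right side is at most $e^{-L}\sqrt k\,A$.

Property 2 gives $\mathbb E\|u\|^2\le Cke^{-c'L}$ for some $c'\in(0,1)$. Hence $\mathbb E\langle\bar f,\beta\rangle\le Ce^{-c'L/2}\sqrt k\,A$, and

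$$\mathbb E\|\bar f-\beta\|^2\ge A^2-2Ce^{-c'L/2}\sqrt k\,A+k\ge k(1-C^2e^{-c'L}).$$

Finally, $\mathbb E\|f-\beta\|^2\ge\mathbb E\|\bar f-\beta\|^2-k\,\mathbb P(\Omega^c)$. Decreasing $c$ and increasing the lower bound on $n/k$ gives $\mathcal R_D(m)\ge1-(k/n)^c$. □
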